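# Optimal Tails and Moment Generating Function Domain of Age of Information in Multi-Source M/G/1/1 Queueing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider independent Poisson sources that share one bufferless server. The service times are independent, are not known in advance, and have arbitrary, possibly source-dependent, distributions. We determine the best exponential decay rate of every joint tail of the age of information (AoI) over all causal packet management policies, and we show that one policy attains all these rates simultaneously. In particular, every source obtains the best tail exponent that it could obtain with a server of its own. The policy admits a source only when its AoI exceeds roughly the square root of the largest AoI. It follows that the nonnegative arguments at which some policy keeps the joint moment generating function (MGF) bounded are described exactly by one strict linear inequality for each nonempty set of sources. For a common service time distribution, all the exponents are obtained from a scalar differential equation. We also show that tail optimality can be added to any policy with finite average AoI at an arbitrarily small cost in average AoI.

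## I. Introduction

The age of information (AoI) of a source is the time since the generation of its newest update available at the destination [1]. When several sources share a server without a buffer, the AoI is controlled by packet management: each arriving packet is either discarded or put into service, displacing the packet already there.

Much of the work on this multi-source M/G/1/1 model evaluates prescribed policies. The authors of [2] derived the average AoI when every arrival preempts. Moltafet, Leinonen, and Codreanu [3] derived the moment generating function (MGF) of the AoI under source-aware preemption, source-agnostic preemption, and no preemption. They found numerically that each of the three can be the best, depending on the service time distribution, and that the average AoI can hide large fluctuations. Later work analyzed preemption with a fixed probability [4] and with a probability that depends on the elapsed service time [5]. Joint transforms of the ages under prescribed policies were derived in [6], [7].

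Optimality among all causal policies is known in more special settings. The work in [8] proved that a preemptive maximum-age-first policy is stochastically optimal for symmetric penalties when the arrivals are synchronized and the service times are exponential. Competitive ratios for the average AoI were obtained in [9]. For a single source with general service times, the authors of [10] gave optimality equations for age costs of polynomial growth and used them to optimize the value at risk and the conditional value at risk.

The closest results on tails concern slotted systems in which a fresh packet is always available. The authors of [11] proved that maximum-age-first optimizes the tail exponent of the *largest* age over erasure channels, and that this exponent is determined by the worst channel. Similarly, the stability condition for remote estimation in [12] involves only the most unstable process.

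In this work, we address the design question behind [3]: how light can packet management make the tails of the ages, and which policy does so? One might expect a trade-off, because admitting a packet of one source destroys the service given to another. We prove that there is no trade-off at the exponential scale. One policy is optimal for every source, every group of sources, and every increasing event of the age vector.

Two ingredients are borrowed. Restarting a random task to shorten its completion time or its tail was studied in [13], [14]. Here restarts can occur only at Poisson instants, as in the stopping problems of [15]. Serving only sources whose age exceeds a fixed threshold appears, for example, in [16]. Our threshold moves with the largest age.

### A. Contributions

For Poisson arrivals and arbitrary source-dependent service time distributions, we obtain the following results.

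- We prove a lower bound on all joint tails of the AoI under every causal policy, and we introduce a gated policy that matches it up to a subexponential factor.
- We determine exactly, including the boundary, the nonnegative arguments at which the joint MGF can be kept bounded.
- We show that any finite achievable vector of average ages can be matched within any $\epsilon>0$ by a tail-optimal policy.
- For a common service time distribution, we compute the exponents from a scalar differential equation, whose solution also tells when to preempt.
- In a two-source system with exponential service times, we show that the error term of the gated policy is optimal up to a logarithmic factor.
- We show that the policies of [2]–[5] can lose a factor of at least the number of sources in the tail exponent.

### B. Organization

Section II gives the model and states the results. Section III contains the proofs. Section IV compares the exponents numerically, and Section V concludes.

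## II. System Model and Main Results

The sources form the set $\mathcal C=\{1,\dots,C\}$. Source $c$ generates packets according to a Poisson process of rate $\lambda_c\in(0,\infty)$. Its service times are i.i.d. with an arbitrary distribution on $(0,\infty)$. All arrival processes and service times are independent. The system holds at most one packet and is empty at time $0$.

We write $\lambda_A=\sum_{c\in A}\lambda_c$ and $\|\mathbf x\|=\max_c x_c$. Inequalities between vectors are componentwise.

### A. Packet Management Policies

A **policy** admits or discards each arriving packet. An admitted packet enters service immediately, and any packet in service is lost. A policy may also drop the packet in service at any time. Decisions are causal: they depend on past arrivals, past deliveries, and an independent random seed. A service time is revealed only by its completion. If a completion coincides with a decision, the completion takes place first.

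For $A\subseteq\mathcal C$, an **$A$-rule** is a policy that starts with an empty server, admits only packets of sources in $A$, and runs until the first delivery. Let $T$ be the time of that delivery, and define

$$
q_A(x)=\inf_{A\text{-rules}}\Pr(T>x),\qquad \theta(A)=\sup_{x>0}\frac{-\ln q_A(x)}{x}.\tag{1}
$$

Thus $\theta(\emptyset)=0$, and $\theta(A)$ depends only on the sources in $A$. We put $\theta_0=\min_c\theta(\{c\})$ and $\theta_1=\theta(\mathcal C)$.

Lemma 1 shows that $0<\theta_0\le\theta_1<\infty$. It also shows that every nonempty $A$ has a rule $R_A$ whose delivery time $T_A$ satisfies

$$
\mathbb E[e^{sT_A}]<\infty\quad\text{for all }s<\theta(A).\tag{2}
$$

We fix such rules. The rule $R_\emptyset$ admits nothing.

A **renewal policy** starts an independent copy of one fixed $\mathcal C$-rule at time $0$ and after every delivery. All the policies in [2]–[5] are renewal policies.

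### B. AoI Definition and the Gated Policy

Let $U_c(t)$ be the generation time of the last source $c$ packet delivered by time $t$, with $U_c(t)=0$ if there is none. The AoI of source $c$ is $\delta_c(t)=t-U_c(t)$. For $0\le x\le t$,

$$
\delta_c(t)\ge x\iff\text{no source $c$ packet generated after $t-x$ is delivered by time $t$}.\tag{3}
$$

Let $\boldsymbol\delta(t)$ be the vector of ages and let $m(t)=\|\boldsymbol\delta(t)\|$. The joint MGF and the average AoI are

$$
M_t(\mathbf s)=\mathbb E\big[e^{\mathbf s\cdot\boldsymbol\delta(t)}\big],\qquad \Delta_c=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E[\delta_c(u)]\,du.
$$

**Gated Policy:** The set of *active* sources is

$$
\mathcal A(t)=\Big\{c:\ \delta_c(t)\ge\sqrt{1+m(t)}\Big\}.
$$

The *epochs* are time $0$, the delivery times, and the times at which $\mathcal A(t)$ changes. At each epoch $t$, the policy empties the server and starts a new copy of $R_{\mathcal A(t)}$, which it follows until the next epoch.

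### C. Summary of the Main Results

For $\mathbf x\in[0,\infty)^C$, define

$$
I(\mathbf x)=\int_0^\infty\theta\big(\{c:x_c>u\}\big)\,du.\tag{4}
$$

**Theorem 1.** *There is a constant $\kappa>0$, depending only on the arrival rates and service time distributions, such that every policy satisfies*

$$
\Pr(\boldsymbol\delta(t)\ge\mathbf x)\ge\kappa\, e^{-I(\mathbf x)}\qquad\text{for all }\mathbf x\ge\mathbf 0,\ t\ge\|\mathbf x\|.\tag{5}
$$

**Theorem 2.** *Under the gated policy,*

$$
\sup_{t\ge0}\Pr(\boldsymbol\delta(t)\ge\mathbf x)\le e^{-I(\mathbf x)+r(\|\mathbf x\|)}\qquad\text{for all }\mathbf x\ge\mathbf 0,\tag{6}
$$

*where $r(y)=o(y)$ as $y\to\infty$. If there is a $p\ge0$ such that $\Pr(T_A>u)=O(u^pe^{-\theta(A)u})$ for every nonempty $A$, then $r(y)=O(\sqrt y\ln y)$.*

We call a policy **tail-optimal** if it satisfies (6) with some $r(y)=o(y)$. Under such a policy, the tail exponent of source $c$ is $\theta(\{c\})$. By Theorem 1 with $C=1$, the source could do no better if it were alone.

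The optimality extends to all increasing events. A set $\Gamma\subseteq[0,\infty)^C$ is *increasing* if $\mathbf x\in\Gamma$ and $\mathbf x'\ge\mathbf x$ imply $\mathbf x'\in\Gamma$.

**Corollary 1.** *Let $\pi^*$ be tail-optimal and let $0<\gamma<1$. There is a constant $K$ such that, for every policy $\pi$ and every increasing Borel set $\Gamma$,*

$$
\sup_t{\Pr}^{\pi^*}(\boldsymbol\delta(t)\in\Gamma)\le K\Big(\liminf_{t\to\infty}{\Pr}^{\pi}(\boldsymbol\delta(t)\in\Gamma)\Big)^{1-\gamma}.
$$

**Corollary 2.** *Let*

$$
\mathcal D=\Big\{\mathbf s\ge\mathbf 0:\ \sum_{c\in A}s_c<\theta(A)\ \text{ for every nonempty }A\subseteq\mathcal C\Big\}.
$$

*Under a tail-optimal policy, $\sup_tM_t(\mathbf s)<\infty$ for every $\mathbf s\in\mathcal D$. If $\mathbf s\ge\mathbf 0$ and $\mathbf s\notin\mathcal D$, then $M_t(\mathbf s)\to\infty$ under every policy.*

The gated policy is not designed to minimize the average AoI. The next theorem shows that the two objectives can be combined.

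**Theorem 3.** *Suppose that some policy has finite average ages $\Delta_1,\dots,\Delta_C$. For every $\epsilon>0$, there is a tail-optimal policy under which the average AoI of each source $c$ is at most $\Delta_c+\epsilon$.*

For a common service time distribution, as in [3], the exponents can be computed as follows.

**Theorem 4.** *Suppose that all service times are distributed as $S$, and let $\bar F(a)=\Pr(S>a)$. For $0<s<\lambda$, let $w$ be the absolutely continuous solution of*

$$
w'(a)=-s\,w(a)+\lambda\big(w(a)-\bar F(a)\big)^+,\qquad w(0)=1.\tag{7}
$$

*Then $\theta(A)=\vartheta(\lambda_A)$ for every nonempty $A$, where*

$$
\vartheta(\lambda)=\sup\{s\in(0,\lambda):\ w\text{ is unbounded}\}.
$$

*For $\lambda=\lambda_A$ and $0<s<\vartheta(\lambda)$, the following $A$-rule has $\mathbb E[e^{sT}]<\infty$: admit an arrival from $A$ if the server is empty or the elapsed service time $a$ satisfies $w(a)>\bar F(a)$. Moreover,*

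$$
\vartheta(\lambda)\le\vartheta_\infty:=\sup_{a>0}\frac{-\ln\bar F(a)}{a},\qquad \lim_{\lambda\to\infty}\vartheta(\lambda)=\vartheta_\infty\in(0,\infty].\tag{8}
$$

The square root in Theorem 2 cannot be improved in general, even for time averages.

**Theorem 5.** *Let $C=2$, with exponential service times of rates $\mu_1<\mu_2<\min(\lambda_1,\lambda_2)$. The rules $R_A$ can be chosen so that (6) holds with $r(y)=O(\sqrt y\ln y)$. Conversely, there is a $\beta>0$ such that, for all large $y$, every policy has a vector $\mathbf x$ with $\|\mathbf x\|\le y$ and*

$$
\limsup_{t\to\infty}\frac1t\int_0^t\Pr(\boldsymbol\delta(u)\ge\mathbf x)\,du\ \ge\ e^{-I(\mathbf x)+\beta\sqrt y}.
$$

Finally, a renewal policy has to divide the exponent among the sources.

**Proposition 1.** *Let $C\ge2$ and $s>0$. If a renewal policy satisfies $\limsup_{t\to\infty}t^{-1}\int_0^t\mathbb E[e^{s\delta_c(u)}]\,du<\infty$ for every $c$, then $s<\theta(\mathcal C)/C$.*

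**Remark 1.** The ability to drop packets is only a convenience. A policy can instead leave the packet in service until the next admission, ignore its completion, and act on the ages that dropping would have produced. The true ages can only decrease. Hence the upper bounds are also attained by policies that act only at arrivals.

## III. Derivation of the Main Results

We first study the time to a single delivery. We then prove the lower bound and the upper bound, followed by the remaining results.

### A. The Time to One Delivery

**Lemma 1.** *Let $A\neq\emptyset$.*

1. *$0<\theta(A)\le\lambda_A$, and $-x^{-1}\ln q_A(x)\to\theta(A)$ as $x\to\infty$.*
2. *If $B\subseteq A$, then $\theta(B)\le\theta(A)\le\theta(B)+\lambda_{A\setminus B}$.*
3. *Some $A$-rule satisfies (2).*
4. *Every $A$-rule and every bounded stopping time $\sigma$ of its observations and seed satisfy $\mathbb E[e^{\theta(A)\sigma};\,T>\sigma]\ge1$.*

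*Proof.* 1) There is no arrival from $A$ by time $x$ with probability $e^{-\lambda_Ax}$, so $q_A(x)\ge e^{-\lambda_Ax}$. Admitting the first packet and keeping it shows that $q_A(x)<1$ for large $x$. Running one rule for time $x$, emptying the server, and running another gives $q_A(x+y)\le q_A(x)q_A(y)$. Since $q_A$ is monotone, Fekete's lemma gives the limit.

2) Every $B$-rule is an $A$-rule, so $q_A\le q_B$. Given that no packet of $A\setminus B$ arrives by time $x$, an $A$-rule acts as a $B$-rule. Hence $q_A(x)\ge e^{-\lambda_{A\setminus B}x}q_B(x)$.

3) Use consecutive blocks of lengths $1,2,\dots$. In block $k$, empty the server and run a rule with $\Pr(T>k)\le2q_A(k)$. The first $n$ blocks have total length $n(n+1)/2$. They all fail with probability at most

$$
2^n\prod_{k\le n}q_A(k)=e^{-\theta(A)n^2/2+o(n^2)}.
$$

Thus $\Pr(T>x)\le e^{-\theta(A)x+o(x)}$, which gives (2).

4) Suppose that the expectation is below one and that $\sigma\le b$. Then $\rho=\mathbb E[e^{s\sigma};T>\sigma]<1$ for some $s>\theta(A)$. Form a new rule from independent trials, each of which runs the given rule until $\sigma$ and then empties the server. Some trial succeeds almost surely.

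If there is no delivery by time $x$, then for some $k\ge0$ the first $k$ trials fail and have total length greater than $x-b$. Markov's inequality gives $q_A(x)\le e^{-s(x-b)}\sum_{k\ge0}\rho^k$. This contradicts part 1. ∎

Part 4 concerns a server that starts empty. It can fail if a packet is already in service, for example when the service time is deterministic. The next lemma gives a condition under which such a head start is worth only a constant factor.

**Lemma 2.** *Let $c\in B$ and $\theta(B)<\theta(B\setminus\{c\})+\lambda_c$. There is a $\kappa_0\in(0,1]$ such that, for every $B$-rule started with a new source $c$ packet in service and every bounded stopping time $\sigma$,*

$$
\mathbb E[e^{\theta(B)\sigma};\,T>\sigma]\ge\kappa_0.
$$

*Proof.* Let $v$ be this expectation and let $B'=B\setminus\{c\}$. We construct a $B$-rule that starts empty. Fix $b>0$, and run $R_{B'}$ until the first source $c$ arrival, at time $X$. If $X>b$, stop at time $b$. Otherwise, admit this packet, follow the given rule, and stop after a further time $\sigma$. Part 4 of Lemma 1 gives

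$$
1\le v\int_0^b\lambda_ce^{(\theta(B)-\lambda_c)u}\Pr(T_{B'}>u)\,du+e^{(\theta(B)-\lambda_c)b}\Pr(T_{B'}>b),
$$

where $T_\emptyset=\infty$. Since $\theta(B)-\lambda_c<\theta(B')$, the last term vanishes as $b\to\infty$, and the integral has a finite limit. This limit does not depend on the given rule or on $\sigma$. ∎

There are finitely many pairs $(B,c)$, so we use one $\kappa_0$ for all pairs that satisfy the condition.

### B. The Lower Bound for All Policies

*Proof of Theorem 1.* Assume that $\mathbf x\ne\mathbf 0$. As $u$ runs through $(t-\|\mathbf x\|,t]$, the set $\{c:u>t-x_c\}$ takes values $A_1\subset\dots\subset A_n$ on consecutive intervals $J_1,\dots,J_n$, where $n\le C$. By (4),

$$
I(\mathbf x)=\sum_i\theta(A_i)|J_i|.
$$

Call a packet *relevant* if, for some $i$, it arrives during $J_i$ from a source in $A_i$. By (3), $\boldsymbol\delta(t)\ge\mathbf x$ holds exactly when no relevant packet is delivered by time $t$.

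*Step 1: Silencing some sources.* The function $\eta(A)=\lambda_A-\theta(A)$ is nondecreasing by part 2 of Lemma 1. Put $B_0=\emptyset$. Choose $B_i$ minimal among the sets $B$ with $B_{i-1}\subseteq B\subseteq A_i$ and $\eta(B)=\eta(A_i)$. Then

$$
\theta(A_i)=\theta(B_i)+\lambda_{A_i\setminus B_i}.\tag{9}
$$

We say that the sources in $B_i\setminus B_{i-1}$ have *level* $i$. For such a source $c$, minimality gives $\eta(B_i\setminus\{c\})<\eta(B_i)$. This is precisely the condition of Lemma 2 for $(B_i,c)$.

Let $G$ be the event that, for every $i$, no source in $A_i\setminus B_i$ generates a packet during $J_i$. Then

$$
\Pr(G)=\exp\Big(-\sum_i\lambda_{A_i\setminus B_i}|J_i|\Big).\tag{10}
$$

Conditioning on $G$ switches off these arrivals and leaves the other arrivals and the service times unchanged. We work under this conditional law. Every relevant packet now has a level, and a relevant packet of level $i$ arrives in $J_i\cup\dots\cup J_n$.

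*Step 2: Cutting the path when the level rises.* Let $L(u)$ be the largest level of a relevant packet admitted by time $u$, or $0$ if there is none. Let $\tau_j$ be the time of the $j$th increase of $L$, with $\tau_j=t$ if there is no such increase before $t$. Then $\tau_{C+1}=t$, and no relevant packet is delivered by time $\tau_1$.

Suppose that $\tau_j<t$ and $L(\tau_j)=i$. Then the following hold.

- A new packet of level $i$ enters service at $\tau_j$.
- After $\tau_j$, the sources in $B_i$ generate their full Poisson streams, and their packets are relevant.
- Before $\tau_{j+1}$, no relevant packet from outside $B_i$ is admitted.

Condition on the history up to $\tau_j$, and regard all arrivals and service times of sources outside $B_i$ as part of the random seed. These are independent of the future data of $B_i$. The policy's treatment of the packets of $B_i$ is then a $B_i$-rule with a head start, in which admitting any other packet counts as a drop. The time $\tau_{j+1}-\tau_j$ is a bounded stopping time for this rule. By Lemma 2, the variable

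$$
Z_j=e^{\theta(B_{L(\tau_j)})(\tau_{j+1}-\tau_j)}\,\mathbf 1\{\text{no relevant delivery in }(\tau_j,\tau_{j+1}]\}
$$

has conditional expectation at least $\kappa_0$. This also holds when $\tau_j=t$, since then $Z_j=1$.

*Step 3: Combining the pieces.* Successive conditioning gives $\mathbb E[Z_1\cdots Z_C\mid G]\ge\kappa_0^C$. Since $L(u)\le i$ on $J_i$ and $\theta$ is nondecreasing,

$$
Z_1\cdots Z_C\le\exp\Big(\sum_i\theta(B_i)|J_i|\Big)\mathbf 1\{\boldsymbol\delta(t)\ge\mathbf x\}.
$$

Together with (9) and (10), this proves (5) with $\kappa=\kappa_0^C$. ∎

### C. The Upper Bound Under the Gated Policy

Each epoch will cost a constant factor in a Chernoff bound. A higher gate produces fewer epochs but keeps stale sources waiting longer. For ages of order $y$, the square root makes both losses in the exponent of order $\sqrt y$.

We use two elementary facts. First, ages grow at most at unit rate:

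$$
\delta_c(u)\ge\delta_c(t)-(t-u),\qquad u\le t.\tag{11}
$$

Second, an oldest source is active whenever $m(u)\ge2$. Let $N(a,b)$ be the number of epochs in $(a,b]$.

**Lemma 3.** *The following hold on every sample path of the gated policy.*

1. *If $\sqrt{1+m(u)}\ge h>0$ on $[a,b]$, then $N(a,b)\le2C(b-a)/h+5C$.*
2. *If $m(u)\ge u-a$ on $[a,b]$, then $N(a,b)\le4C\sqrt{b-a}+5C$.*

*Proof.* Between deliveries, $\delta_c-\sqrt{1+m}$ increases, so the active set can only grow. At a delivery, $m$ does not increase, so only the delivered source can leave the active set. Hence an interval with $d$ deliveries contains at most $2d+C$ epochs.

Among the source $c$ packets delivered in $(a,b]$, at most one was generated before $a$. Let $a+v<a+v'$ be consecutive generation times of the others. The source was active at time $a+v'$, so

$$
v'-v=\delta_c(a+v')\ge\sqrt{1+m(a+v')}.
$$

In case 1, this gives $d\le C((b-a)/h+2)$. In case 2, it gives $v'-v\ge\sqrt{v'}$, and hence $\sqrt{v'}-\sqrt v\ge1/2$. Thus $d\le C(2\sqrt{b-a}+2)$. ∎

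For $0<\varepsilon\le1/2$, define

$$
K_\varepsilon=\max_{A\ne\emptyset}\mathbb E\big[e^{(1-\varepsilon)\theta(A)T_A}\big]\in[1,\infty),\qquad \Theta(a,t)=\int_a^t\theta(\mathcal A(u))\,du.
$$

**Lemma 4.** *There is a constant $K'$ such that, for all $0\le a\le t$, $n\ge0$, $z\in\mathbb R$, and $0<\varepsilon\le1/2$,*

$$
\Pr\big(\Theta(a,t)\ge z,\ N(a,t)\le n\big)\le K'K_\varepsilon^{\,n+1}e^{-(1-\varepsilon)z}.
$$

*Proof.* We may assume that $n$ is an integer. Let $e_0<e_1<\cdots$ be the epochs, let $\mathcal F_k$ be the history up to $e_k$, and put $W_k=\Theta(e_k,e_{k+1})$. Given $\mathcal F_k$, the length $e_{k+1}-e_k$ is the minimum of a new copy of $T_{\mathcal A(e_k)}$ and a time determined by the current ages. Thus $\mathbb E[e^{(1-\varepsilon)W_k}\mid\mathcal F_k]\le K_\varepsilon$, and

$$
\Pr(W_k+\dots+W_{k+n}\ge z\mid\mathcal F_k)\le K_\varepsilon^{\,n+1}e^{-(1-\varepsilon)z}.\tag{12}
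$$

Suppose that the event in the lemma occurs. Let $e_k$ be the last epoch not after $a$, and let $j=\lfloor a-e_k\rfloor$. The active set cannot remain empty for two time units, so $\Theta(e_k,a)\ge\theta_0(j-2)^+$. Consequently,

$$
e_k\in(a-j-1,a-j],\qquad W_k+\dots+W_{k+n}\ge z+\theta_0(j-2)^+.
$$

We take a union bound over all pairs $(j,k)$. For a fixed pair, the first condition is $\mathcal F_k$-measurable, so (12) applies to the second. By Lemma 3 with $h=1$, a unit interval contains at most $8C$ epochs. The lemma follows with $K'=8C\sum_{j\ge0}e^{-\theta_0(j-2)^+/2}$. ∎

*Proof of Theorem 2.* *Step 1: A rough bound on the largest age.* Suppose that $m(t)\ge y$. Then $t\ge y$, and (11) gives $m(u)\ge u-(t-y)$ on $[t-y,t]$. Hence $N(t-y,t)\le4C\sqrt y+5C$ and $\Theta(t-y,t)\ge\theta_0(y-2)$. Lemma 4 with $\varepsilon=1/2$ gives a constant $K''$ such that

$$
\Pr(m(t)\ge y)\le K''e^{-\theta_0y/4}\qquad\text{for all }t,y\ge0.\tag{13}
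$$

*Step 2: The exact exponent.* Let $y=\|\mathbf x\|\ge1$. We may assume that $t\ge y$, and we put $a=t-y$. By (13),

$$
\Pr\big(m(a)\ge4\theta_1y/\theta_0\big)\le K''e^{-\theta_1y}\le K''e^{-I(\mathbf x)}.
$$

Outside this event, the gate on $[a,t]$ is at most $h=\sqrt{1+(1+4\theta_1/\theta_0)y}$. If also $\boldsymbol\delta(t)\ge\mathbf x$, then (11) shows that every source with $x_c>v+h$ is active at time $t-v$. Therefore

$$
\Theta(a,t)\ge\int_0^y\theta(\{c:x_c>v+h\})\,dv\ge I(\mathbf x)-\theta_1h.
$$

As in Step 1, $N(a,t)\le4C\sqrt y+5C$. Lemma 4 now gives

$$
\Pr(\boldsymbol\delta(t)\ge\mathbf x)\le K''e^{-I(\mathbf x)}+K'K_\varepsilon^{\,4C\sqrt y+5C+1}e^{-(1-\varepsilon)(I(\mathbf x)-\theta_1h)}.
$$

Since $I(\mathbf x)\le\theta_1y$, this proves (6) with

$$
r(y)=K\inf_{0<\varepsilon\le1/2}\big\{\varepsilon y+\sqrt y\,(1+\ln K_\varepsilon)\big\}
$$

for a constant $K$. This function is $o(y)$. For $y<1$, take $r(y)=\theta_1$.

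Under the additional tail assumption, $K_\varepsilon=O(\varepsilon^{-p-1})$. The choice $\varepsilon=1/(2y)$ then gives $r(y)=O(\sqrt y\ln y)$. ∎

*Proof of Corollaries 1 and 2.* The function $I$ is nondecreasing, $I(\mathbf x)\ge\theta_0\|\mathbf x\|$, and adding one to every coordinate increases $I$ by $\theta_1$. For a tail-optimal policy and $0<\gamma<1$, rounding the ages down to integers gives

$$
\sup_t\mathbb E\big[e^{(1-\gamma)I(\boldsymbol\delta(t))}\big]\le e^{\theta_1}\sum_{\mathbf x\in\mathbb Z_{\ge0}^C}e^{-\gamma\theta_0\|\mathbf x\|+r(\|\mathbf x\|)}<\infty.\tag{14}
$$

By Markov's inequality, the probability of $\Gamma$ under this policy is at most a constant times $e^{-(1-\gamma)\inf_\Gamma I}$. Applying Theorem 1 to each $\mathbf x\in\Gamma$ shows that the lower limit of this probability under any policy is at least $\kappa e^{-\inf_\Gamma I}$. This proves Corollary 1.

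If $\mathbf s\in\mathcal D$, choose $\gamma\in(0,1)$ with $\sum_{c\in A}s_c\le(1-\gamma)\theta(A)$ for all $A$. Then

$$
\mathbf s\cdot\mathbf x=\int_0^\infty\sum_{c:\,x_c>u}s_c\,du\le(1-\gamma)I(\mathbf x),
$$

so (14) bounds the MGF. If instead $\sum_{c\in A}s_c\ge\theta(A)$ for a nonempty $A$, put $Z=\min_{c\in A}\delta_c(t)$. Theorem 1 gives $\Pr(Z\ge y)\ge\kappa e^{-\theta(A)y}$ for $y\le t$. Hence $M_t(\mathbf s)\ge\mathbb E[e^{\theta(A)Z}]\ge1+\kappa\theta(A)t$. ∎

### D. Preserving the Average AoI

*Proof of Theorem 3.* Let $\pi$ be the given policy and let $b\ge4$ be large. The new policy maintains a simulated copy of $\pi$, driven by the real arrivals, with ages $\tilde\delta_c$. It alternates between two kinds of periods, starting with a normal one.

- In a *normal period*, the server makes the admissions and drops of the copy. The copy uses the real completions of the packets admitted in this period.
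- The $k$th *recovery period* starts at the time $t_k$ at which $m$ reaches $b$ in a normal period. The server then follows the gated policy, with $t_k$ as an epoch. The period ends when $U_c>t_k$ for every $c$ and $m\le b/2$. Let $D_k$ be its length.

For packets that the copy admits during recovery, it uses simulated service times. For its packet in service at $t_k$, it draws a residual time from the appropriate conditional distribution. The copy therefore has the law of $\pi$.

Recovery ends at a delivery, and every normal period lasts at least $b/2$. Lemma 3 holds within each recovery period. Inequality (12) holds if each normal period is treated as one interval between epochs with $W_k=0$.

*Step 1: Tail optimality.* A unit interval meets at most one recovery period, so it still contains at most $8C$ epochs. Lemma 4 therefore holds after its event is intersected with the event that $[a,t]$ lies in one recovery period.

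Let $\|\mathbf x\|>b$ and put $x_c'=(x_c-b)^+$. If $\boldsymbol\delta(t)\ge\mathbf x$, then $m\ge b$ on $[t-\|\mathbf x'\|,t]$ by (11), so this interval lies in one recovery period. Step 1 of the proof of Theorem 2, applied with $y-b$, gives (13) with a larger constant. Step 2 then applies to $\mathbf x'$. Since $I(\mathbf x')\ge I(\mathbf x)-\theta_1b$, the new policy is tail-optimal.

*Step 2: Recovery is short, uniformly in $b$.* If $D_k>y$, then $m(t_k+v)\ge\min(v,b/2)$ for $0\le v\le y$. Hence $\Theta(t_k,t_k+y)\ge\theta_0(y-2)$. The two parts of Lemma 3 give

$$
N(t_k,t_k+y)\le4C\sqrt y+\frac{2Cy}{\sqrt{b/2}}+10C.
$$

Apply (12) at $t_k$ with $\varepsilon=1/2$. For all sufficiently large $b$,

$$
\Pr(D_k>y\mid\text{history up to }t_k)\le Ke^{-\theta_0y/4},\tag{15}
$$

where $K$ does not depend on $b$ or $k$.

*Step 3: The cost of one recovery.* During the $k$th recovery period, $\delta_c\le b+D_k$. In the following normal period, there are two cases. If the copy's time stamp for source $c$ exceeds $t_k+D_k$, then that packet was also delivered in the real system, and $\delta_c=\tilde\delta_c$. Otherwise $\delta_c\le\tilde\delta_c+D_k$, because $U_c>t_k$.

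After $b$ time units of this normal period, the first case must hold, since $\delta_c<b$. In the initial normal period, the two systems agree. Thus

$$
\int_0^t\delta_c(u)\,du\le\int_0^t\tilde\delta_c(u)\,du+\sum_{k:\,t_k\le t}(2bD_k+D_k^2).\tag{16}
$$

Let $n(t)\le2t/b$ be the number of recovery periods started by time $t$. By (15), the sum in (16) has expectation at most $\tilde Kb\,\mathbb E[n(t)]$, with $\tilde K$ independent of $b$.

*Step 4: Recovery is rare.* If $k=1$ or $D_{k-1}\le b/2$, then Step 3 shows that $\tilde\delta_c(t_k)\ge b/2$ for some $c$. By (11), the integral of this age over $(t_k-b/2,t_k]$ is at least $b^2/8$. These intervals are disjoint, so

$$
n(t)\le\frac8{b^2}\sum_c\int_0^t\tilde\delta_c(u)\,du+\#\{k:t_k\le t,\ D_k>b/2\}.
$$

For large $b$, (15) bounds the expectation of the last term by $\mathbb E[n(t)]/2$. Hence $\limsup_t\mathbb E[n(t)]/t\le16b^{-2}\sum_j\Delta_j$.

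By (16), the average AoI of source $c$ is at most $\Delta_c+16\tilde Kb^{-1}\sum_j\Delta_j$. Taking $b$ large completes the proof. ∎

### E. The Exponent for a Common Service Time Distribution

*Proof of Theorem 4.* Let $\lambda=\lambda_A$, $0<s<\lambda$, and $H=\lambda/(\lambda-s)$. The right side of (7) is uniformly Lipschitz in $w$, so the solution exists and is unique. It satisfies

$$
w(a)\ge e^{-sa},\qquad w'\ge(\lambda-s)(w-H\bar F).
$$

Since $\bar F$ is nonincreasing, there are two cases. Either $w\le H\bar F$ everywhere, so that $w$ is bounded, or $w(a)$ is at least a positive multiple of $e^{(\lambda-s)a}$ for all large $a$.

*Case 1: $w$ is bounded.* We show that $\theta(A)\le s$. Fix an $A$-rule. Given the arrivals and the seed, follow its decisions along the path on which no packet completes. Let $\Pi(t)$ be the product of $\bar F(d)$ over the durations $d$ of the service attempts that have ended by time $t$.

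The conditional probability that $T>t$ equals $\Pi(t)$ if the server is empty on this path. It equals $\Pi(t)\bar F(a)$ if a packet has been in service for time $a$. In these two situations, define

$$
Z(t)=e^{st}\Pi(t)H\qquad\text{and}\qquad Z(t)=e^{st}\Pi(t)w(a),
$$

respectively. Using the state just before $t$, define in the same two situations

$$
\phi(t)=e^{st}\Pi(t-)(H-1)\qquad\text{and}\qquad\phi(t)=e^{st}\Pi(t-)\big(w(a)-\bar F(a)\big)^+.
$$

Between decisions, $Z'=\lambda\phi$, by (7) and the identity $sH=\lambda(H-1)$. An admission decreases $Z$ by at most $\phi$, since $w(0)=1$. A drop does not decrease $Z$, since $w\le H\bar F$. Hence

$$
Z(t)\ge H+\lambda\int_0^t\phi(u)\,du-\sum_{\text{arrivals }u\le t\text{ from }A}\phi(u).
$$

The process $\phi$ is predictable and bounded on $[0,t]$, so the last two terms cancel in expectation. Using $w\le H\bar F$ once more,

$$
H\le\mathbb E[Z(t)]\le He^{st}\Pr(T>t).
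$$

This holds for every rule and every $t$, so $\theta(A)\le s$.

*Case 2: $w$ is unbounded.* We show that $\theta(A)>s$. Use the rule in the theorem, and put $\chi(a)=\mathbf 1\{w(a)>\bar F(a)\}$. The time $\tau$ at which a packet would be preempted is independent of its service time and has survival function

$$
P(a)=\exp\Big(-\lambda\int_0^a\chi(u)\,du\Big).
$$

For large $a$, we have $\chi(a)=1$, so $P(a)$ is a constant multiple of $e^{-\lambda a}$. Equation (7) gives $(e^{sa}Pw)'=-\lambda\chi e^{sa}P\bar F$. Integrating,

$$
\mathbb E[e^{s\tau};S>\tau]=1-\lim_{a\to\infty}e^{sa}P(a)w(a)<1.
$$

By dominated convergence, $\mathbb E[e^{s'\tau};S>\tau]<1$ for some $s'\in(s,\lambda)$. Summing over the number of preemptions gives

$$
\mathbb E[e^{s'T}]=\frac{\lambda}{\lambda-s'}\cdot\frac{\mathbb E[e^{s'S};S\le\tau]}{1-\mathbb E[e^{s'\tau};S>\tau]}.
$$

This is finite because $\mathbb E[e^{s'\tau}]<\infty$. By part 1 of Lemma 1, $\theta(A)\ge s'>s$.

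Since $0<\theta(A)\le\lambda$, the two cases prove the formula for $\theta(A)$ and the claim about the rule.

It remains to prove (8). If $s\ge\vartheta_\infty$, then $e^{-sa}\le\bar F(a)$ for all $a$, so $w(a)=e^{-sa}$ is bounded. If $s<\vartheta_\infty$, then $e^{-sa}>\bar F(a)$ for some $a$. For all large $\lambda$, we then have $w(a)\ge e^{-sa}>H\bar F(a)$, so $w$ is unbounded. ∎

### F. Necessity of the Square Root

*Proof of Theorem 5.* For nonempty $A$, the delivery intensity of an $A$-rule is at most $\max_{c\in A}\mu_c$. Let $R_A$ admit the first packet of the fastest source $c\in A$ and keep it. Then $\Pr(T_A>u)=O(e^{-\mu_cu})$. Thus $\theta(A)=\max_{c\in A}\mu_c$, and Theorem 2 gives the first claim. Moreover,

$$
I(x_1,x_2)=\mu_1x_1+(\mu_2-\mu_1)x_2\qquad\text{for }x_1\ge x_2.
$$

Fix a policy, a time $a\ge0$, and an integer $n\ge1$. Let $Q$ be the law of the system in which source 1 packets generated after $a$ never complete. Let $V(t)$ be the time spent serving these packets up to time $t$. The original and modified systems agree until one of these packets completes in the original system. Hence, for any event $E$ determined by the observations up to $t$,

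$$
\Pr(\delta_1(t)\ge t-a,\ E)=\mathbb E_Q[e^{-\mu_1V(t)};E].\tag{17}
$$

For $1\le k\le n$, let $E_k=\{\delta_2(a+kn)\ge n\}$ and $\mathbf x^k=(kn,n)$. Also let $\mathbf x^0=(n^2,0)$.

If $Q(E_k)\ge1/2$ for some $k$, then (17) gives

$$
\Pr(\boldsymbol\delta(a+kn)\ge\mathbf x^k)\ge\tfrac12e^{-\mu_1kn}=\tfrac12e^{-I(\mathbf x^k)+(\mu_2-\mu_1)n}.
$$

Otherwise, under $Q$, each of the $n$ blocks of length $n$ after $a$ contains a source 2 delivery with probability at least $1/2$. The expected time spent serving source 2 in these blocks is therefore at least $n/(2\mu_2)$. Jensen's inequality in (17) gives

$$
\Pr(\boldsymbol\delta(a+n^2)\ge\mathbf x^0)\ge e^{-I(\mathbf x^0)+\mu_1n/(2\mu_2)}.
$$

Put $\beta'=\min\{\mu_2-\mu_1,\ \mu_1/(2\mu_2)\}$. In both cases,

$$
\sum_{k=0}^ne^{I(\mathbf x^k)}\Pr\big(\boldsymbol\delta(a+\|\mathbf x^k\|)\ge\mathbf x^k\big)\ge\tfrac12e^{\beta'n}.
$$

This holds for every $a$. Averaging over $a$ shows that one of the $n+1$ terms has upper time average at least $e^{\beta'n}/(2n+2)$. Take $n=\lfloor\sqrt y\rfloor$ and $\beta=\beta'/2$. ∎

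### G. Renewal Policies

*Proof of Proposition 1.* The interdeparture times of source $c$ are i.i.d. copies of a variable $Y_c$. The AoI is at least the time since the last delivery of that source. If $\mathbb E[Y_c]=\infty$, the latter spends a vanishing fraction of time below any fixed level, which contradicts the hypothesis. Thus $\mathbb E[Y_c]<\infty$. The renewal reward theorem and Fatou's lemma then give $\mathbb E[e^{sY_c}]<\infty$.

Let $T$ be the time to the first delivery and let $J$ be its source. Then

$$
\mathbb E[e^{sY_c}]=\mathbb E[e^{sT};J=c]\sum_{k\ge0}\big(\mathbb E[e^{sT};J\ne c]\big)^k,
$$

so $\mathbb E[e^{sT};J\ne c]<1$. Summing over $c$ gives $\mathbb E[e^{sT}]<C/(C-1)$.

By (1), $\Pr(T>x)\ge e^{-\theta_1x}$ for all $x$. Hence $s<\theta_1$ and $\theta_1/(\theta_1-s)<C/(C-1)$, which is $s<\theta_1/C$. ∎

## IV. Numerical Results

We compare the tail exponent of one source when all sources have rate $\lambda_0$ and a common service time distribution. Put $\lambda=C\lambda_0$.

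### A. Gamma Service Times

For a gamma distribution with shape at least one and rate parameter $\nu$, we have $\bar F(a)\ge e^{-\nu a}$. Together with (8) and Lemma 1, this gives $\theta(A)\le\min(\lambda_A,\nu)$. The rule that admits the first packet and keeps it attains this value. The gated policy therefore gives each source the exponent $\min(\lambda_0,\nu)$, for every $C$.

By Proposition 1, every renewal policy gives some source an exponent of at most $\nu/C$. When $\lambda_0\ge\nu$, it loses a factor of at least $C$.

Now take shape $2$, $\nu=1$, and $\lambda_0=0.5$, so that the service time has MGF $M_S(s)=(1-s)^{-2}$. The exponents of the three policies in [3] are the smallest positive poles of the MGFs in [3, Theorems 1–3].

| Policy | Equation for the exponent $s$ | $C=2$ | $C=10$ |
|---|---|---|---|
| Source-agnostic preemptive | $s=\lambda_0M_S(s-\lambda)$ | 0.145 | 0.014 |
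| Source-aware preemptive | $s(\lambda-s)=\lambda_0\big(\lambda_0+(C-2)s\big)M_S(s-\lambda_0)$ | 0.171 | 0.038 |
| Non-preemptive | $\lambda-s=(\lambda-\lambda_0)M_S(s)$ | 0.206 | 0.047 |
| Gated | $s=\min(\lambda_0,\nu)$ | **0.500** | **0.500** |

### B. Pareto Service Times

Let $\bar F(a)=(\omega/a)^\alpha$ for $a\ge\omega$. Without preemption, the exponent is zero. Under source-agnostic preemption, it tends to zero as $\lambda_0\to\infty$, because $\lambda_0M_S(s-\lambda)\le\lambda_0e^{-(\lambda-s)\omega}$ for $s<\lambda$.

In contrast, (8) shows that the exponent of every source under the gated policy tends to

$$
\sup_{a\ge\omega}\frac{\alpha\ln(a/\omega)}{a}=\frac{\alpha}{e\omega}.
$$

Thus, even for heavy-tailed service times, preempting at every arrival can lose an unbounded factor in the exponent.

## V. Conclusions

We determined the optimal joint tail exponents of the AoI and the largest nonnegative domain of its joint MGF in the multi-source M/G/1/1 system, over all causal policies and for arbitrary source-dependent service time distributions. One gated policy attains all of them. The service time distributions enter this policy only through rules for obtaining a single delivery, while the competition among sources is resolved by a gate that uses only the ages. The same exponents can be attained at an arbitrarily small cost in average AoI.

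The optimality proved here is at the exponential scale for a fixed system, and the constants in the bounds depend on the number of sources. The best violation probability at a given finite age threshold is not determined by these results.
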